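\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cs}{c_\star}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{The Chance of Victory under Unknown Preferences:\\
A Matroid Characterization of Voting Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A campaign that does not know how people will vote wants to maximize the probability that its candidate wins.
We study this probability when voters are independent and respond to social influence by the normalized update of Abouei Mehrizi, Cor\`o, Cruciani and D'Angelo.
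For monotone voting rules with any number of candidates, we prove that the chance of victory is log-concave in the influence, for all priors, if and only if the rule is \emph{matroidal}: with known preferences, the number of voters that remain to be converted has diminishing returns.

We then consider campaigns that can divide their budget among many independent cascades.
Assume that the budget is polynomial and that every voter supports the target with at least inverse-polynomial prior probability.
For every matroidal rule, the optimal chance $\OPT$ can be approximated within a factor $1-\varepsilon$ in randomized polynomial time, even if it is exponentially small.
For every other fixed rule, winning many disjoint chambers at once is $\mathit{NP}$-hard to approximate within an almost exponential factor.
Plurality is not matroidal, but for it we achieve a chance of $\Omega(\OPT/\log(2/\OPT))$ with any number of candidates and no extra budget.
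Finally, two competing campaigns with divisible budgets have a pure equilibrium in every instance exactly when the rule is a quota rule.
\end{abstract}

\section{Introduction}

Political campaigns spread messages through social networks, and they do so with only statistical knowledge of the people they reach.
To judge how exposed an election is to such a campaign, one needs to know how large a chance of victory a given budget can buy, and whether the best use of that budget can be found efficiently.

Wilder and Vorobeychik~\cite{WV} introduced election control through social influence for voters with known preferences.
They gave constant-factor approximations for the expected margin of victory, which Cor\`o et al.~\cite{CCDP} extended to scoring rules.
For the probability of victory they proved that no multiplicative approximation is possible unless $\mathit{P}=\mathit{NP}$, and gave guarantees relative to winning by a larger margin.
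Abouei Mehrizi et al.~\cite{ACCD} dropped the assumption of known preferences.
In their model R-PLTR, each voter has a probability distribution over the candidates; the influence she receives is added to the entry of the target, and the distribution is normalized.
Their stated goal is the chance of victory, but the quantity they approximate is a difference of expected plurality scores.
They leave other voting systems and competing campaigns open.
In a related model of uncertain bribery, Chen et al.~\cite{CXXGS} rule out constant-factor approximations of the winning probability, and give an additive, fixed-parameter approximation for a constant number of candidates.

The closest earlier result comes from contest theory, where two sides divide their resources among battles in order to win a majority~\cite{Snyder}.
Kuang, Lu and Zhu~\cite{KLZ} use the log-concavity of the probability of a simple majority, as a function of the odds in the battles, to obtain a unique pure equilibrium.
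They also give a weighted majority game without a pure equilibrium.
These results concern two candidates and particular rules.

\paragraph{Contribution.}
We determine exactly which monotone rules make the chance of victory log-concave, for any number of candidates and arbitrary independent priors.
Call a rule \emph{matroidal} if, on every known profile, the reduction in the number of voters that remain to be converted is a submodular function of the set already converted.
This condition does not mention probabilities.
In Section~\ref{sec:char} we show that it is equivalent to log-concavity under all priors, and also to the absence of one pattern on three voters (Theorem~\ref{thm:char}).
The proof rests on a feature of the update in~\cite{ACCD}: it can be simulated by converting a voter at random, and conversion erases her hidden preference.

Our remaining results concern campaigns with a \emph{divisible} budget, spread over many independent cascades.
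This departs from~\cite{ACCD}, where there is a single cascade.
Some departure is needed, since with a single cascade the problem is inapproximable even for quota rules (Section~\ref{sec:model}).

In Section~\ref{sec:hard} we show that, for every fixed rule that is not matroidal, the chance of winning many disjoint chambers is $\mathit{NP}$-hard to approximate within $\exp(n^{1-\eta})$, where $n$ is the number of voters (Theorem~\ref{thm:hard}).

In Section~\ref{sec:approx} we give a multiplicative approximation scheme for every matroidal rule, using only an oracle that tells whether the target wins (Theorem~\ref{thm:scheme}).
Its running time is polynomial if the budget is polynomial and each voter has at least inverse-polynomial prior probability for the target, an assumption also made in~\cite{ACCD}.
Under the same assumptions we treat plurality, the rule of~\cite{ACCD,WV}.
We find a campaign whose chance $s$ satisfies $s(1+\ln(1/s))\ge(1-\varepsilon)\OPT$, whatever the number of candidates (Theorem~\ref{thm:plur}).
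We do not obtain an approximation scheme for plurality.

In Section~\ref{sec:game} we show that any number of campaigns with matroidal goals have a pure equilibrium.
With two candidates, quota rules are the only monotone rules for which one always exists (Theorem~\ref{thm:game}).

\paragraph{Origin of the tools.}
Matrices with one positive eigenvalue, and the smoothing of a matroid by powers of a parameter $q$, come from the theory of log-concave and Lorentzian polynomials~\cite{ALOV,BH}.
For two candidates, the sufficiency in Theorem~\ref{thm:char} can also be derived from that theory.
Building a flow one coordinate at a time goes back to~\cite{FM,JS}.
To our recollection, controlling the energy of such a flow by a quadratic form with one positive eigenvalue also appears in recent work on approximate counting~\cite{OAI}, and we claim no priority for that device.
Chen and Liu~\cite{CL} sample common independent sets and count common bases of two matroids.
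This covers the sampling step for rules presented by a single matroid as in Section~\ref{sec:model}, including those we use for plurality.
Our sampler needs no such presentation, and we prove its guarantee from scratch.

\section{Influence Models and Problem Statement}
\label{sec:model}

\paragraph{Background.}
A network is a directed graph on a node set $U$, with weights $b_{uv}\ge 0$ such that $\sum_u b_{uv}\le1$ for every $v$.
In the Linear Threshold Model~\cite{KKT}, each node draws an independent uniform threshold in $[0,1]$.
Starting from a set of seeds, a node becomes active once the weight from its active in-neighbors reaches its threshold.
If $A$ is the final active set, the \emph{influence} received by $v$ is $\sum_{u\in A}b_{uv}\in[0,1]$.

\paragraph{Notation.}
The voters form a set $V=\{1,\dots,n\}\subseteq U$.
The other nodes, if any, are \emph{outlets} that do not vote.
The set of candidates is $C$ and the target is $\cs$.
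A \emph{profile} is a vector $\sigma\in C^V$.
To \emph{convert} a voter is to replace her vote by $\cs$, and $\sigma^S$ is the profile obtained by converting all voters in $S$.
We write $\sigma^u$ and $\sigma^{uv}$ for $S=\{u\}$ and $S=\{u,v\}$.
We also use a dummy index $0$ whose conversion does nothing, and put $V_0=V\cup\{0\}$.
Thus $\sigma^0=\sigma$ and $\sigma^{0u}=\sigma^{uu}=\sigma^u$.

A \emph{rule} is a function $W:C^V\to\{0,1\}$ that says whether $\cs$ wins.
All rules are \emph{monotone}: $W(\sigma^v)\ge W(\sigma)$ for all $\sigma$ and $v$, and $W(\sigma^V)=1$.

Voter $v$ has a prior distribution $\pi_v$ on $C$, and we put $\rho=\min_v\pi_v(\cs)$.
After receiving influence $x_v\ge0$, she votes, independently of the others, according to the update of~\cite{ACCD}:
\begin{equation}\label{eq:update}
\pi^x_v(c)=\frac{\pi_v(c)+x_v\one[c=\cs]}{1+x_v}.
\end{equation}
Equivalently, she draws a vote from $\pi_v$ and is then converted with probability $x_v/(1+x_v)$.
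The \emph{chance of victory} is $P(x)=\E_{\sigma\sim\pi^x}W(\sigma)$, and it is nondecreasing in $x$.
If $\rho>0$, let $\mu_x$ be the law of $\sigma\sim\pi^x$ conditioned on $W(\sigma)=1$.
Differentiating gives
\begin{equation}\label{eq:grad}
\partial_v\ln P(x)=\frac{\mu_x(\sigma_v=\cs)}{\pi_v(\cs)+x_v}-\frac1{1+x_v},
\qquad\text{so}\qquad |\partial_v\ln P(x)|\le\frac1\rho .
\end{equation}

\paragraph{Matroidal Rules.}
The \emph{deficit} of a profile is $d(\sigma)=\min\{|S|:W(\sigma^S)=1\}$.
One conversion lowers it by $0$ or $1$.
The rule is \emph{matroidal} if, for every $\sigma$, the function
\[
\rk_\sigma(S)=d(\sigma)-d(\sigma^S)
\]
is submodular.
It is then the rank function of a matroid on $V$, whose spanning sets are the sets whose conversion makes $\cs$ win.

For a family of examples, fix a matroid on $V\times(C\setminus\{\cs\})$, and let $\cs$ win when the set $I(\sigma)=\{(v,\sigma_v):\sigma_v\ne\cs\}$ is independent.
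The deficit is $|I(\sigma)|$ minus the rank of $I(\sigma)$, so the rule is matroidal.
Laminar matroids give absolute majority, all quota rules, simultaneous quotas in nested or disjoint groups of voters, and a quota combined with a cap on the votes of each rival.

An \emph{obstruction} is a profile $\tau$ with three distinct voters $v_1,v_2,v_3$ such that
\[
W(\tau^{v_1})=W(\tau^{v_2v_3})=1,\qquad W(\tau^{v_2})=W(\tau^{v_3})=0 .
\]
Plurality, with ties counted as losses, has one.
Let $\cs$ have two votes and let two rivals have three and two.
Take $v_1$ from the first rival and $v_2,v_3$ from the second.

\paragraph{Problem Statement.}
Let $K_{vu}\in[0,1]$ be the expected influence received by voter $v$ from a cascade with the single seed $u$.
A \emph{divisible campaign} with budget $B$ is a vector in
\[
Y_B=\Big\{y\in\mathbb R^U_{\ge0}:\sum_u y_u\le B\Big\}.
\]
The problem is to maximize $P(Ky)$ over $Y_B$, and $\OPT$ denotes the maximum.

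This problem describes campaigns made of many weak messages.
Suppose that $T$ messages start from independently chosen, possibly deterministic, seeds $u_1,\dots,u_T$.
Each spreads by its own independent cascade, and its influence is multiplied by $B/T$.
Let $\hat x$ be the total influence, so that the true chance of victory is $\E P(\hat x)$.
Then $\E\hat x=Ky$ for $y_u=\frac BT\sum_t\Pb(u_t=u)$.
Every $y$ of total mass $B$ arises in this way.

\begin{lemma}\label{lem:messages}
For every rule, if $\rho>0$ and $\kappa=nB/(\rho\sqrt T)$, then
$|\ln\E P(\hat x)-\ln P(Ky)|\le\kappa/2+\kappa^2/8$.
\end{lemma}
\begin{proof}
Let $f=\|\hat x-Ky\|_1/\rho$.
By~\eqref{eq:grad}, $e^{-f}\le P(\hat x)/P(Ky)\le e^f$.
Each $\hat x_v$ has variance at most $B^2/(4T)$, so $\E f\le\kappa/2$, and Jensen's inequality gives $\E e^{-f}\ge e^{-\kappa/2}$.
One message changes $f$ by at most $\kappa/\sqrt T$.
The bounded differences inequality~\cite{McD} therefore gives $\E e^f\le\exp(\E f+\kappa^2/8)$.
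\end{proof}

Hence our approximation guarantees hold for actual campaigns with $T\ge(nB/(\rho\varepsilon))^2$ random cascades, up to a further factor $1-O(\varepsilon)$.

A single cascade from $B$ seeds behaves differently.
Take the vertices of a cubic graph as outlets.
Put $R$ supporters of a rival on each edge, each with weight $1/2$ from both endpoints.
Seeding $B$ outlets that span $e$ edges converts $R(B-e/6)$ voters in expectation.
With quota $R(B-1/12)$ and polynomially large $R$, Hoeffding's inequality makes the chance close to $1$ if the seeds are an independent set of $B$ outlets, and exponentially small otherwise.
So the single-cascade problem is $\mathit{NP}$-hard to approximate even for quota rules, in line with~\cite[Theorem~2]{WV}.

\section{Characterization Results}
\label{sec:char}

In this section we prove our main theorem.
It needs no assumption on the network, the budget or $\rho$.

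\begin{thrm}\label{thm:char}
For a monotone rule $W$ with any number of candidates, the following are equivalent.
\begin{enumerate}
\item[(a)] $W$ is matroidal.
\item[(b)] For all priors, $P$ is log-concave on $\mathbb R^V_{\ge0}$.
\item[(c)] For all strictly positive priors, $P$ is quasi-concave on $\mathbb R^V_{\ge0}$.
\item[(d)] $W$ has no obstruction.
\end{enumerate}
\end{thrm}

We first prove two lemmas about a matroidal rule.
Fix $q\in(0,1)$ and put $w(\sigma)=q^{d(\sigma)}$.
This function is positive and tends to $W$ as $q\to0$.
For a profile $\sigma$, define the symmetric matrix
\[
H^\sigma=\big(w(\sigma^{uv})\big)_{u,v\in V_0}.
\]

\begin{lemma}\label{lem:local}
If $h\in\mathbb R^{V_0}$ and $(H^\sigma h)_0=0$, then $h^\top H^\sigma h\le0$.
\end{lemma}
\begin{proof}
Regard $0$ as a loop of the matroid with rank function $\rk_\sigma$, and put $a_u=q^{-\rk_\sigma(\{u\})}$.
We have $H^\sigma_{uv}/w(\sigma)=q^{-\rk_\sigma(\{u,v\})}$.
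This equals $a_ua_v$ unless $u$ and $v$ are non-loops in the same parallel class, possibly equal.
In that case it is $q^{-1}$ instead of $q^{-2}$.
Summing over the parallel classes $J$,
\[
\frac{h^\top H^\sigma h}{w(\sigma)}=(a^\top h)^2-(q^{-2}-q^{-1})\sum_J\Big(\sum_{u\in J}h_u\Big)^2 .
\]
The first term vanishes because $(H^\sigma h)_0=w(\sigma)\,a^\top h$.
\end{proof}

The next lemma passes from known to unknown preferences.
Let $\sigma$ have any product distribution.
Let $\F_i$ be generated by $\sigma_1,\dots,\sigma_i$, put $H^{(i)}=\E[H^\sigma\mid\F_i]$, and let $e_u$ denote a coordinate vector.

\begin{lemma}\label{lem:mart}
Let $0\le i\le n$, and let $h$ be an $\F_i$-measurable vector with $(H^{(i)}h)_0=0$.
There are $\F_j$-measurable variables $\xi_j$, for $i<j\le n$, with $\E[\xi_j\mid\F_{j-1}]=0$, such that $h'=h+\sum_{j>i}\xi_je_j$ satisfies $(H^\sigma h')_0=0$ and
\[
\E\Big[\sum_{j>i}\xi_j^2\,w(\sigma^j)\,\Big|\,\F_i\Big]\le-h^\top H^{(i)}h .
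\]
In particular, $h^\top H^{(i)}h\le0$.
\end{lemma}
\begin{proof}
Row $j$ of $H^\sigma$ does not depend on $\sigma_j$, because voter $j$ is converted in each of its entries.
By independence, row $j$ of $H^{(j)}$ equals row $j$ of $H^{(j-1)}$.
In particular, it is $\F_{j-1}$-measurable, and so is
\[
z_j:=H^{(j)}_{0j}=H^{(j)}_{jj}=\E[w(\sigma^j)\mid\F_j]>0 .
\]
Start from $h^{(i)}=h$, and for $j>i$ define
\[
\xi_j=-\frac{(H^{(j)}h^{(j-1)})_0}{z_j},\qquad h^{(j)}=h^{(j-1)}+\xi_je_j .
\]
Then $(H^{(j)}h^{(j)})_0=0$ for all $j\ge i$.
Consequently $\E[\xi_j\mid\F_{j-1}]=-(H^{(j-1)}h^{(j-1)})_0/z_j=0$.

Put $Q_j=-(h^{(j)})^\top H^{(j)}h^{(j)}$.
Expanding,
\[
Q_j=-(h^{(j-1)})^\top H^{(j)}h^{(j-1)}-2\xi_j\,(H^{(j)}h^{(j-1)})_j-\xi_j^2z_j .
\]
Condition on $\F_{j-1}$.
The first term has mean $Q_{j-1}$.
The second has mean zero, since the coefficient of $\xi_j$ is $\F_{j-1}$-measurable.
Hence
\[
\E[Q_j\mid\F_{j-1}]=Q_{j-1}-\E[\xi_j^2w(\sigma^j)\mid\F_{j-1}].
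\]
Finally, $H^{(n)}=H^\sigma$ and $h^{(n)}=h'$, so $Q_n\ge0$ by Lemma~\ref{lem:local}.
Summing over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{(a) implies (b).}
Put $\lambda_v=\ln(1+x_v)$, so that $v$ is converted with probability $1-e^{-\lambda_v}$.
Let $P_q=\E_{\pi^x}w(\sigma)$ and
\[
\Phi(\lambda)=e^{\sum_v\lambda_v}P_q=\sum_{S\subseteq V}\ \prod_{v\in S}(e^{\lambda_v}-1)\ \E_{\pi}w(\sigma^S).
\]
Let $H=\E_{\pi^x}H^\sigma$.
As a function of one coordinate, $\Phi$ has the form $(e^{\lambda_v}-1)\Phi_1+\Phi_0$, where $\Phi_1$ corresponds to $v$ being converted.
Its first and second derivatives in $\lambda_v$ are both $e^{\lambda_v}\Phi_1$.
It follows that, for all $u,v\in V$, including $u=v$,
\[
\Phi=e^{\sum\lambda}H_{00},\qquad\partial_v\Phi=e^{\sum\lambda}H_{0v},\qquad\partial_u\partial_v\Phi=e^{\sum\lambda}H_{uv}.
\]
Given $z\in\mathbb R^V$, extend it to $h\in\mathbb R^{V_0}$ by $h_0=-\sum_vH_{0v}z_v/H_{00}$.
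Then $(Hh)_0=0$, and Lemma~\ref{lem:mart} with $i=0$ gives
\[
z^\top(\nabla^2\ln\Phi)z
=\frac{\sum_{u,v\in V}H_{uv}z_uz_v}{H_{00}}-\frac{(\sum_{v\in V}H_{0v}z_v)^2}{H_{00}^2}
=\frac{h^\top Hh}{H_{00}}\le0 .
\]
So $P_q$ is log-concave in $\lambda$, and so is its pointwise limit $P$ as $q\to0$.
Since $P$ is nondecreasing in $\lambda$ and each $\lambda_v$ is concave in $x_v$, $P$ is log-concave in $x$.

\emph{(b) implies (c).} Every log-concave function is quasi-concave.

\emph{(c) implies (d).}
Suppose that there is an obstruction.
Concentrate the priors on $\tau$ and influence only $v_1,v_2,v_3$.
With $p_i=x_{v_i}/(1+x_{v_i})$, the chance of victory is
\begin{equation}\label{eq:obs}
p_1+(1-p_1)p_2p_3 .
\end{equation}
At the influence vectors $(\delta^2,0,0)$ and $(0,\delta,\delta)$ this is $\delta^2+O(\delta^3)$.
At their midpoint it is $\frac34\delta^2+O(\delta^3)$.
For small $\delta$ this violates quasi-concavity, and the violation survives a small perturbation that makes the priors positive.

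\emph{(d) implies (a).}
Say that $S$ \emph{wins at} $\sigma$ if $W(\sigma^S)=1$.
Call $(\sigma,F,G)$ \emph{bad} if $F$ wins at $\sigma$, $G$ is an inclusion-minimal set that wins at $\sigma$, and $|F|<|G|$.

Suppose that $W$ is not matroidal.
By the local criterion for submodularity, there are $\sigma$ and $u\ne v$ with $\rk_\sigma(\{u\})+\rk_\sigma(\{v\})<\rk_\sigma(\{u,v\})$.
As increments are $0$ or $1$, this means
\[
d(\sigma^u)=d(\sigma^v)=d(\sigma)=d(\sigma^{uv})+1 .
\]
So some set $G\supseteq\{u,v\}$ of size $d(\sigma)+1$ wins at $\sigma$.
A subset of $G$ of size $d(\sigma)$ contains $u$ or $v$, and cannot win because $d(\sigma^u)=d(\sigma^v)=d(\sigma)$.
Thus $G$ is minimal.
Together with a winning set of size $d(\sigma)$, it gives a bad triple.

Choose a bad triple with $|F\cup G|$ smallest.
Then $F\cap G=\emptyset$, since a common voter could be converted and removed from both sets.
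Also $F\neq\emptyset$, by the minimality of $G$.
Pick $v_1\in F$, and let $G'\subseteq G$ be a minimal set that wins at $\sigma^{v_1}$.
The triple $(\sigma^{v_1},F\setminus\{v_1\},G')$ is not bad, so $|G'|\le|F|-1\le|G|-2$.
Pick distinct $v_2,v_3\in G\setminus G'$, and put $\tau=\sigma^{G\setminus\{v_2,v_3\}}$.
Then $W(\tau^{v_1})=W(\tau^{v_2v_3})=1$, whereas $W(\tau^{v_2})=W(\tau^{v_3})=0$ by the minimality of $G$.
This is an obstruction.
\end{proof}

The hidden data of a voter need not be a vote.
For instance, let it be her set of live incoming edges in a triggering model~\cite{KKT}.
Let conversion mean seeding, and let $W=1$ when the cascade reaches every node.
The deficit counts the source strong components of the live-edge graph that contain no seed, so this rule is matroidal.
Therefore, if each node $v$ is seeded independently with odds $x_v$, the probability that a single cascade reaches everyone is log-concave in $x$.

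\section{Hardness Results}
\label{sec:hard}

The \emph{multi-chamber} version of a rule $W$ has any number of disjoint groups of voters.
Each group uses a copy of $W$, and $\cs$ must win in all of them.
Deficits add over the chambers.
So the multi-chamber version of a matroidal rule is matroidal, and Theorem~\ref{thm:scheme} below applies to it.
For all other rules we have the following.

\begin{thrm}\label{thm:hard}
Fix a monotone rule $W$ that is not matroidal, and fix $\eta>0$.
For the multi-chamber version of $W$, finding a divisible campaign with chance at least $\exp(-n^{1-\eta})\OPT$ is $\mathit{NP}$-hard.
This holds with $B=1$, on two-layer networks, with all prior probabilities and nonzero weights at least inverse polynomial.
\end{thrm}
\begin{proof}
We reduce from deciding whether a graph with $\ell$ vertices and edge set $E$ has a clique of size $k$, where $2\le k\le\ell$.
Motzkin and Straus~\cite{MS} proved that the maximum of $f(y)=\sum_{ij\in E}y_iy_j$ over probability vectors $y$ is $\frac12(1-1/\omega)$, where $\omega$ is the clique number.

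Let $(\tau,v_1,v_2,v_3)$ be an obstruction of $W$, which exists by Theorem~\ref{thm:char}.
Put $\beta=\ell^{-3}$ and $\delta=\beta^4$.
The outlets are the vertices of the graph, and all network edges go from outlets to voters.
Thus $K_{vu}=b_{uv}$ for an outlet $u$, and seeding a voter has no effect.
By monotonicity we may assume that $y$ is a probability vector on the outlets.
In every chamber, a voter follows $\tau$ with probability $1-\delta^3$ and otherwise votes uniformly at random.

For each edge $ij\in E$ we create three chambers, in which the weights are chosen so that $(v_1,v_2,v_3)$ receive the influences
\[
\big(\delta^2,\ \delta\beta(y_i+y_j),\ \delta\beta(y_i+y_j)\big)
\qquad\text{and}\qquad
\big(\delta^2(1\pm\beta(y_i-y_j)),\ 0,\ 0\big).
\]
The other voters receive none.
Since $\sum_uy_u=1$, these are linear forms in $y$ with nonnegative coefficients.
For large $\ell$, the coefficients of each form sum to at most $1$, so they are valid weights.

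The noise in the priors changes the chance in a chamber by $O(\delta^3)$.
By~\eqref{eq:obs}, the chance of winning all three chambers is
\[
\delta^6\big(1+\beta^2(y_i+y_j)^2\big)\big(1-\beta^2(y_i-y_j)^2\big)\big(1+O(\delta)\big)
=\delta^6\exp\big(4\beta^2y_iy_j+O(\beta^4)\big).
\]
Repeat every chamber $R$ times.
Uniformly in $y$,
\[
\ln P(Ky)=R\big(6|E|\ln\delta+4\ell^{-6}f(y)+O(\ell^{-10})\big).
\]
A vector with $f(y)>\frac12(1-\frac1{k-1})$ certifies that $\omega\ge k$.
If $\omega\ge k$, every other vector has $f(y)\le\max f-1/(2\ell^2)$.
For large $\ell$, such a vector has $\ln P(Ky)\le\ln\OPT-R\ell^{-8}$.
Since $n=O(R\ell^2)$, taking $R$ to be a large enough fixed power of $\ell$ gives $R\ell^{-8}>n^{1-\eta}$.
An approximation algorithm would then return a certificate whenever $\omega\ge k$.
\end{proof}

\section{Approximation Results}
\label{sec:approx}

By Theorem~\ref{thm:char}, a matroidal rule gives a concave maximization problem.
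Its gradient~\eqref{eq:grad} involves conditioning on victory, which may be exponentially unlikely.
We first show how to sample under this conditioning, then optimize, and finally turn to plurality.

\paragraph{Sampling Winning Profiles.}
Let $\pi$ be a product distribution with $\pi_v(\cs)\ge\rho>0$ for all $v$.
Let $Z=\E_\pi W$, and let $\mu$ be $\pi$ conditioned on $W=1$.
Consider the Markov chain that picks a uniformly random voter $v$, redraws her vote from $\pi_v$, and keeps the change if $\cs$ still wins.
It is reversible with respect to $\mu$.

\begin{lemma}\label{lem:gap}
If $W$ is matroidal, this chain has spectral gap at least $\rho^2/(8n^3)$.
\end{lemma}
\begin{proof}
Fix $g:C^V\to\mathbb R$ and put $D=\sum_{v\in V}\E_\mu(g(\sigma)-g(\sigma^v))^2$.
The Dirichlet form of the chain at $g$ is at least $\rho D/n$.
So it suffices to show that $\Var_\mu g\le8n^2D/\rho$.

Unmarked expectations are over $\pi$.
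Let $w=q^d$ as in Section~\ref{sec:char}, and let $\nu$ be the distribution proportional to $\pi w$.
For each $\sigma$, choose $a(\sigma)\in V_0$ with $W(\sigma^{a(\sigma)})=1$ if there is one, and $a(\sigma)=0$ otherwise.
Define
\[
\Gamma_q(\sigma)=\sum_{u\in V_0}w(\sigma^u)\big(g(\sigma^u)-g(\sigma^{a(\sigma)})\big)^2 .
\]

Fix $i\in V$, and put
\[
Z_0=\E[w(\sigma)\mid\F_i],\quad Z_1=\E[w(\sigma^i)\mid\F_i],\quad
g_i=\E_\nu[g\mid\F_i],\quad g_i^\star=\frac{\E[w(\sigma^i)g(\sigma^i)\mid\F_i]}{Z_1}.
\]
Note that $g_i^\star$ is $\F_{i-1}$-measurable.
Apply Lemma~\ref{lem:mart} to $h=e_0-(Z_0/Z_1)e_i$, for which $(H^{(i)}h)_0=0$ and $-h^\top H^{(i)}h=Z_0-Z_0^2/Z_1$.
The resulting vector $h'$ satisfies $\sum_uh'_uw(\sigma^u)=0$ and
\[
\E\Big[\sum_{u\in V_0}(h'_u)^2w(\sigma^u)\,\Big|\,\F_i\Big]
\le Z_0+\frac{Z_0^2}{Z_1}+\Big(Z_0-\frac{Z_0^2}{Z_1}\Big)=2Z_0 .
\]
For $j>i$, the variable $h'_j=\xi_j$ has mean zero over $\sigma_j$, while $w(\sigma^j)g(\sigma^j)$ does not depend on $\sigma_j$.
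Their product therefore has conditional mean zero, and
\[
Z_0(g_i-g_i^\star)
=\E\Big[\sum_uh'_uw(\sigma^u)g(\sigma^u)\,\Big|\,\F_i\Big]
=\E\Big[\sum_uh'_uw(\sigma^u)\big(g(\sigma^u)-g(\sigma^{a(\sigma)})\big)\,\Big|\,\F_i\Big].
\]
By Cauchy--Schwarz, $Z_0(g_i-g_i^\star)^2\le2\E[\Gamma_q\mid\F_i]$.
Taking expectations gives $\E[w]\cdot\E_\nu(g_i-g_i^\star)^2\le2\E\Gamma_q$.

Under $\nu$, the best $\F_{i-1}$-measurable predictor of $g_i$ in mean square is $g_{i-1}=\E_\nu[g\mid\F_{i-1}]$.
Hence
\[
\Var_\nu g=\sum_{i=1}^n\E_\nu(g_i-g_{i-1})^2\le\frac{2n\,\E\Gamma_q}{\E w}.
\]
Letting $q\to0$ yields $\Var_\mu g\le2n\,\E\Gamma_0/Z$, where $\Gamma_0$ is defined with $W$ in place of $w$.

It remains to bound $\Gamma_0$.
Write $a=a(\sigma)$.
For each $u\ne a$ with $W(\sigma^u)=1$, use
\[
(g(\sigma^u)-g(\sigma^a))^2\le2(g(\sigma^u)-g(\sigma^{ua}))^2+2(g(\sigma^a)-g(\sigma^{ua}))^2 .
\]
This gives $\Gamma_0(\sigma)\le2\sum_{u\in V_0}\chi(\sigma^u)$, where $\chi(\sigma)=W(\sigma)\sum_{v\in V}(g(\sigma)-g(\sigma^v))^2$.
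Since $\chi\ge0$ and $\pi_u(\cs)\ge\rho$, we have $\E\chi(\sigma^u)\le\E\chi(\sigma)/\rho=ZD/\rho$.
Thus $\E\Gamma_0\le4nZD/\rho$, which completes the proof.
\end{proof}

The unanimous profile for $\cs$ has $\mu$-probability at least $\rho^n$.
By the standard spectral bound~\cite[Chapter~12]{LP}, the lazy chain started there is within total variation distance $\zeta$ of $\mu$ after $O(n^3\rho^{-2}(n\ln(1/\rho)+\ln(1/\zeta)))$ steps.
This applies to every $\mu_x$, since $\pi^x_v(\cs)\ge\pi_v(\cs)$.

\paragraph{Election Control for Matroidal Rules.}
Algorithm~\ref{alg:ascent} performs projected gradient ascent on the logarithm of the chance of victory.

\begin{algorithm}[ht]
\caption{\textsc{ChanceAscent}}\label{alg:ascent}
\begin{algorithmic}[1]
\Require Network; priors; oracle for $W$; budget $B$; accuracy $\varepsilon$
\State $\zeta=\varepsilon\rho/(8nB)$;\ \ $G=n\sqrt{|U|}/\rho$;\ \ $I=\lceil(8BG/\varepsilon)^2\rceil$;\ \ $y_1=0$
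\State Simulate cascades to obtain $\hat K\in[0,1]^{V\times U}$ within $\zeta$ of $K$ in every entry
\For{$t=1,\dots,I$}
\State Estimate $\mu_{\hat Ky_t}(\sigma_v=\cs)$ within $\zeta$ for every $v$, using the chain of Lemma~\ref{lem:gap}
\State Let $\gamma_t$ be the resulting estimate of $\hat K^\top(\nabla\ln P)(\hat Ky_t)$, by~\eqref{eq:grad}
\State Let $y_{t+1}$ be the Euclidean projection of $y_t+\frac{2B}{G\sqrt I}\gamma_t$ onto $Y_B$
\EndFor
\State \Return $\frac1I\sum_{t=1}^Iy_t$
\end{algorithmic}
\end{algorithm}

\begin{thrm}\label{thm:scheme}
Let $W$ be a matroidal rule given by an oracle, and let $\rho>0$ and $\varepsilon\in(0,1)$.
With probability at least $1-\delta$, Algorithm~\ref{alg:ascent} returns $y\in Y_B$ with $P(Ky)\ge(1-\varepsilon)\OPT$.
Its running time is polynomial in the input size, $B$, $1/\rho$, $1/\varepsilon$ and $\ln(1/\delta)$.
Within such a time bound, $P(Ky)$ can also be estimated to relative error $\varepsilon$, for any $y\in Y_B$.
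\end{thrm}
\begin{proof}
By Lemma~\ref{lem:gap}, Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\delta$.

Let $\varphi(y)=\ln P(\hat Ky)$, which is concave by Theorem~\ref{thm:char}.
By~\eqref{eq:grad}, it differs from $\ln P(Ky)$ by at most $nB\zeta/\rho=\varepsilon/8$ on $Y_B$.
Also $\|\gamma_t\|_2\le G$ and $\|\gamma_t-\nabla\varphi(y_t)\|_\infty\le n\zeta/\rho$.
The set $Y_B$ has diameter at most $2B$ in both $\ell_1$ and $\ell_2$.
The regret bound for projected gradient steps~\cite{Zin} gives, for every $y\in Y_B$,
\[
\frac1I\sum_t\langle\gamma_t,y-y_t\rangle\le\frac{2BG}{\sqrt I}\le\frac\varepsilon4 .
\]
Replacing $\gamma_t$ by the true gradient costs at most $2Bn\zeta/\rho=\varepsilon/4$.
By concavity, the output is within $\varepsilon/2$ of maximizing $\varphi$.
Its chance is therefore at least $e^{-3\varepsilon/4}\OPT\ge(1-\varepsilon)\OPT$.

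To estimate the chance, put $x=\hat Ky$ and compute the $\mu_x$-probability of the unanimous profile in two ways.
This gives
\[
P(x)=\prod_{v=1}^n\frac{\pi_v^x(\cs)}{\mu_x(\sigma_v=\cs\mid\sigma_1=\dots=\sigma_{v-1}=\cs)} .
\]
Each denominator is at least $\rho$, by monotonicity.
It is a marginal of a distribution covered by Lemma~\ref{lem:gap}, in which the first $v-1$ priors are concentrated on $\cs$.
Estimating each denominator to relative error $O(\varepsilon/n)$ finishes the proof.
\end{proof}

\paragraph{Election Control for Plurality.}
Let $N$ be the number of votes for $\cs$, and let $M$ be the largest number of votes for a rival.
Under plurality, $\cs$ wins when $N>M$.
For $1\le k\le n$, consider the stricter rule
\[
W_k=\one[N\ge k>M],
\]
and let $P_k$ be its chance of victory.
This rule allows at most $k-1$ votes for each rival and at most $n-k$ for all rivals together.
These constraints define a laminar matroid, so $W_k$ is matroidal.

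Put $\psi(s)=s(1+\ln(1/s))$ and $\psi(0)=0$.
This function is increasing and concave on $[0,1]$.

\begin{lemma}\label{lem:plur}
Under plurality, for every $x$, we have $\max_kP_k(x)\le P(x)\le\psi(\max_kP_k(x))$.
\end{lemma}
\begin{proof}
The first inequality is clear.
For the second, let $X_v=\one[\sigma_v=\cs]$.
Given $X$, the voters with $X_v=0$ vote independently, according to their distributions conditioned on not choosing $\cs$.
Hence $\Pb(M<k\mid X)$ is nondecreasing in $X$.

Efron's theorem~\cite{Efron} states that, for independent variables with log-concave laws, the conditional mean of a nondecreasing function given their sum is nondecreasing in the sum.
Applied to the Bernoulli variables $X_v$, it gives
\[
\Pb(M<k\mid N=k)\le\Pb(M<k\mid N\ge k)
\]
whenever $\Pb(N=k)>0$.
Put $t_k=\Pb(N\ge k)$ and $s=\max_kP_k(x)$.
The right-hand side is $P_k(x)/t_k\le\min(1,s/t_k)$.
Summing over the values $k\geq1$ that $N$ can take,
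\[
P(x)\le\sum_k(t_k-t_{k+1})\min(1,s/t_k)\le\int_0^1\min(1,s/t)\,dt=\psi(s).\qedhere
\]
\end{proof}

\begin{thrm}\label{thm:plur}
Consider plurality with any number of candidates, and let $\rho>0$ and $\varepsilon\in(0,1/2]$.
With the running time and success probability of Theorem~\ref{thm:scheme}, one can find a divisible campaign $y\in Y_B$ whose chance $s=P(Ky)$ satisfies
\[
s\,\big(1+\ln(1/s)\big)\ge(1-\varepsilon)\OPT .
\]
In particular, $s=\Omega(\OPT/\ln(2/\OPT))$ with an absolute constant, and $1-s\le\sqrt{2(1-\OPT+\varepsilon)}$.
\end{thrm}
\begin{proof}
Run Algorithm~\ref{alg:ascent} for each $W_k$ with accuracy $\varepsilon/4$.
Estimate the value of each output to relative error $\varepsilon/4$, and return the best.
Then $s\ge(1-\varepsilon)s^\star$, where $s^\star=\max_k\max_{y\in Y_B}P_k(Ky)$.
Lemma~\ref{lem:plur} gives $\OPT\le\psi(s^\star)$.
As $\psi$ is increasing and concave with $\psi(0)=0$,
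\[
\psi(s)\ge(1-\varepsilon)\psi(s^\star)\ge(1-\varepsilon)\OPT .
\]
Since $\psi(s)\le2\sqrt s$, we get $s\ge\OPT^2/16$.
Thus $1+\ln(1/s)=O(\ln(2/\OPT))$, which gives the first consequence.
The second follows from $1-\psi(s)\ge(1-s)^2/2$.
\end{proof}

\section{Competing Campaigns}
\label{sec:game}

Now let every candidate $c$ run a divisible campaign $y^c\in Y_{B_c}$, with influence $x^c=Ky^c$.
Voter $v$ chooses $c$ with probability
\[
\frac{\pi_v(c)+x^c_v}{1+\sum_{c'}x^{c'}_v}.
\]
Candidate $c$ maximizes the probability of its own goal $W^c$, which is a monotone rule with target $c$.

A \emph{two-candidate rule} elects exactly one of the candidates $1$ and $2$, and is monotone for both.
Each candidate's goal is to be elected.
It is a \emph{quota rule} if, for some $D\subseteq V$ and $1\le k\le|D|$, candidate $1$ wins exactly when it has at least $k$ votes in $D$.

\begin{thrm}\label{thm:game}
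Consider competing divisible campaigns.
\begin{enumerate}
\item[(i)] With any number of candidates, if every goal $W^c$ is matroidal, then a pure Nash equilibrium exists.
\item[(ii)] A two-candidate rule has a pure Nash equilibrium for all networks, budgets and strictly positive priors if and only if it is a quota rule.
\end{enumerate}
\end{thrm}
\begin{proof}
(i) Fix the campaigns of all candidates other than $c$, and let $s_v$ be their total influence on $v$.
The distribution of $v$ is the update~\eqref{eq:update}, with influence $x_v^c/(1+s_v)$, of the distribution she has when $y^c=0$.
By Theorem~\ref{thm:char}, the payoff of $c$ is quasi-concave in $y^c$.
Payoffs are continuous, and strategy sets are compact and convex.
Such a game has a pure equilibrium by the theorem of Debreu, Fan and Glicksberg~\cite[Theorem~1.2]{FT}.

(ii) Under a quota rule both goals are matroidal, so (i) applies.
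For the converse, take a rule that is not a quota rule.

We claim that one of the two goals has an obstruction.
If $W^1$ is not matroidal, this follows from Theorem~\ref{thm:char}.
Otherwise, the sets of voters that elect candidate $1$ are the spanning sets of a matroid of some rank $r\ge1$.
Its restriction to the non-loops is not uniform, so it has a circuit $L$ with $2\le|L|\le r$.
Pick distinct $v_2,v_3\in L$, extend $L\setminus\{v_3\}$ to a basis $J$, and pick $v_1\in J\setminus L$.
Let $\tau$ be the profile in which exactly $J\cup\{v_3\}$ votes for candidate $1$.
Removing $v_2$ or $v_3$ from this set leaves a basis.
Removing both of them, or removing $v_1$, leaves a set of rank $r-1$.
So $(\tau,v_1,v_2,v_3)$ is an obstruction for $W^2$, which proves the claim.

After renaming the candidates, let $(\tau,v_1,v_2,v_3)$ be an obstruction for $W^1$.
Take three outlets, with an edge of weight $1$ from the $i$th outlet to $v_i$, and no other edges.
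Let $B_1=1$, $B_2=99$ and $\pi_{v_i}(1)=1/100$.
For the moment, let the other voters follow $\tau$ with certainty.
The payoff of candidate $1$ is then~\eqref{eq:obs}, where $p_i$ is the probability that $v_i$ votes for it.

Against any $y^1$, the reply $y^2=99y^1$ makes every $p_i$ equal to $1/100$.
So the max-min value is below $0.0101$.

Conversely, fix $y^2$, and let $s$ be its total influence on $v_2$ and $v_3$.
If $s\ge4$, candidate $1$ spends everything on $v_1$ and gets $p_1\ge1/97$.
If $s<4$, it splits its budget equally between $v_2$ and $v_3$.
By the inequality of arithmetic and geometric means, it then gets
\[
p_2p_3\ge\frac{1/4}{(3/2+s/2)^2}\ge\frac1{49}.
\]
The payoff~\eqref{eq:obs} is at least $\max(p_1,p_2p_3)$, so the min-max value is at least $1/97>0.0103$.

Now make the other priors strictly positive, changing each by at most $10^{-5}/n$ in total variation.
Every payoff changes by at most $10^{-5}$, so the two values remain different.
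A constant-sum game with different max-min and min-max values has no pure equilibrium.
\end{proof}

A quota rule that treats the two candidates symmetrically and ignores no voter is simple majority with $n$ odd.
Thus simple majority is the only such two-candidate rule under which a pure equilibrium always exists.

\section{Conclusions and Future Work}

For independent voters and a monotone rule, whether the chance of victory is log-concave can be decided by looking at known profiles only: the answer is yes exactly when the rule is matroidal.
For divisible budgets, the same condition separates tractable from intractable multi-chamber elections, assuming $\mathit{NP}\not\subseteq\mathit{BPP}$.
It also singles out quota rules as the two-candidate rules with guaranteed pure equilibria.

We leave three questions open.
The first is whether a single plurality election admits an approximation scheme; Theorem~\ref{thm:hard} needs many chambers and does not exclude one.
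The second is whether the dependence on $1/\rho$ in Theorem~\ref{thm:scheme} can be made logarithmic for all matroidal rules.
The third is how few cascades are needed to approach the divisible optimum, as the bound of Lemma~\ref{lem:messages} is probably far from tight.

\end{document}
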